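# Nonconvergent Trajectories and a Sharp Error Bound for Homogeneously Primal Lower Nice Functions

Claude

*Autonomous unpublished manuscript*

We study subgradient trajectories of primal lower nice functions whose defect of convexity is proportional to the norm of the subgradient. This class contains, locally, all convex functions written in smooth nonlinear coordinates. In a Hilbert space, bounded trajectories are shown to converge strongly under an error bound $d(x,\operatorname{argmin} f)\le\theta(f(x)-\min f)$ with $\int_0^1\theta(s)^3\,ds/s<\infty$. In infinite dimension this condition is necessary, among concave moduli $\theta$ that dominate every power at zero. The counterexamples are $C^{1,1}$ convex functions composed with a fixed quadratic automorphism. They satisfy the Palais–Smale condition and have a relatively compact trajectory whose limit set is a prescribed continuum.

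*Keywords:* Differential inclusions, primal lower nice functions, limit sets, error bounds

*2020 Mathematics Subject Classification:* 34G25, 49J52, 37L05

## Introduction

Let $f$ be a proper lower semicontinuous (lsc) function on a real Hilbert space $H$, and consider the solutions of

$$\dot u(t)+\partial f(u(t))\ni0\quad\text{for a.e. }t\ge0. \tag{1}$$

When $f$ is convex and has a minimizer, they converge weakly by a theorem of R. E. Bruck [6]. Strong convergence may fail, as J.-B. Baillon [2] showed, but it holds as soon as there is a strong cluster point. Without convexity, a planar gradient trajectory may wind forever around a circle of critical points (J. Palis and W. de Melo [15]).

S. Marcellin and L. Thibault [14] studied (1) for the primal lower nice (pln) functions of R. A. Poliquin [16], after work of M. Degiovanni, A. Marino and M. Tosques [8] and of S. Guillaume [9]. For $f$ bounded from below, they proved that cluster points of trajectories are critical, and exist under a Palais–Smale condition. Their convergence result [14, Proposition 4.7] has two hypotheses: the trajectory is relatively compact, and a cluster point is a *strict* local minimum.

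The pln inequality involves two constants $Q_0$ and $c_0$. Convexity corresponds to $Q_0\downarrow0$ and $c_0\uparrow\infty$, see [14, Remark 2.13]. Planar spirals rely on $Q_0>0$. If we set $Q_0=0$ and keep $c_0=1/\kappa$ finite, we obtain

$$f(y)\ge f(x)+\langle v,y-x\rangle-\frac\kappa2\|v\|\,\|y-x\|^2,\qquad v\in\partial f(x). \tag{2}$$

All critical points of such a function are minimizers. Moreover, (2) holds locally for a convex function composed with a smooth diffeomorphism. One may therefore ask whether the convex convergence theory survives in this class.

The standard tool that survives a change of variables is the Kurdyka–Łojasiewicz inequality, which gives finite length; see [11] for the pln setting. J. Bolte, A. Daniilidis, O. Ley and L. Mazet [3] derived it for convex functions from an error bound $d(x,\operatorname{argmin}f)\le\theta(f(x)-\min f)$ with $\int_0^1\theta(s)\,ds/s<\infty$. For $\theta(s)=|\log s|^{-\nu}$ this requires $\nu>1$. On the negative side, J. Bolte and E. Pauwels [4] constructed nonconvergent Newton and Bregman dynamics for planar convex problems, in geometries that degenerate at the limit set.

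We show that, for the class (2), the deciding condition is

$$\int_0^1\frac{\theta(s)^3}{s}\,ds<+\infty. \tag{3}$$

It implies strong convergence of bounded trajectories, even though their length may be infinite. Conversely, suppose that (3) fails for a concave $\theta$ which dominates every power at zero. We then construct on $\ell^2$ a function $g\circ F$ with this error bound and a relatively compact trajectory that does not converge. Here $g$ is convex and $C^{1,1}$, and $F$ is a fixed quadratic automorphism whose quadratic part is as small as we wish. The Palais–Smale condition holds, and the limit set can be an isometric copy of any compact connected subset of a Hilbert space.

Thus the theorem of Bruck does not survive a quadratic change of variables, even under compactness, and the logarithmic threshold is exactly $\nu=1/3$. Together with a second example, this shows that neither hypothesis of [14, Proposition 4.7] can be removed for any $\kappa>0$.

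The first section collects definitions and tools. The second proves convergence under (3), and shows that no error bound is needed in finite dimension. The third constructs a family of trajectories, from which the fourth derives the counterexamples.

## 1. Definitions and preliminary results

We write $B[x,\rho]$ for closed balls and $\partial f$ for the proximal subdifferential. A function is $C^{1,1}$ if its gradient is Lipschitz continuous.

Following [14, Definition 1.1], $f$ is *pln* at $u_0\in\operatorname{dom}f$ if there are $s_0,c_0,Q_0>0$ such that

$$f(y)\ge f(x)+\langle v,y-x\rangle-\frac q2\|y-x\|^2$$

whenever $x,y\in B[u_0,s_0]$, $q\ge Q_0$, $v\in\partial f(x)$ and $\|v\|\le c_0q$.

**Definition 1.1.** Let $\kappa>0$ and let $U\subset H$ be open. A proper lsc function $f$ is *homogeneously pln with constant $\kappa$* ($\kappa$-hpln) on $U$ if (2) holds for all $x,y\in U$ and all $v\in\partial f(x)$.

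Such a function is pln at each point of $U\cap\operatorname{dom}f$, with $c_0=1/\kappa$ and any $Q_0>0$.

**Remark 1.2.** Let $g$ be proper, lsc and convex, and let $F$ be a $C^2$ diffeomorphism of $H$. The subgradients of $f=g\circ F$ at $x$ are the vectors $v=DF(x)^*\xi$ with $\xi\in\partial g(F(x))$. They satisfy

$$f(y)\ge f(x)+\langle v,DF(x)^{-1}(F(y)-F(x))\rangle. \tag{4}$$

By Taylor's formula, $f$ is hpln near each point.

Our standing assumption on $f$ is:

$(G)$ $f$ is proper, lsc, bounded from below, and pln at each point of its domain.

By [14, Theorem 3.2], each point of $\operatorname{dom}f$ is then the initial value of a unique locally absolutely continuous solution $u:[0,+\infty[\to\operatorname{dom}f$ of (1). We call it a *trajectory*. It satisfies

$$f(u(s))-f(u(t))=\int_s^t\|\dot u\|^2\qquad(s\le t). \tag{5}$$

Let $\omega(u)$ be its set of strong cluster points at infinity. By [14, Proposition 4.4], every $\bar u\in\omega(u)$ satisfies $0\in\partial f(\bar u)$ and $f(u(t))\downarrow f(\bar u)$.

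The Palais–Smale condition $(GPS)$ of [14] asks that every sequence $(x_n)$ with $\sup_nf(x_n)<\infty$ and $d(0,\partial f(x_n))\to0$ have a strongly convergent subsequence.

**Definition 1.3.** A *modulus* is a continuous nondecreasing function $\theta:[0,+\infty[\to[0,+\infty[$ vanishing exactly at $0$. Suppose that $\min_Uf=0$ and put $S=\{x\in U:f(x)=0\}$. We say that $f$ satisfies $(EB_\theta)$ on $U$ if, for some $s_1>0$,

$$d(x,S)\le\theta(f(x))\quad\text{for all }x\in U\text{ with }f(x)\le s_1.$$

The next inequality replaces the monotonicity of the distance to a minimizer.

**Lemma 1.4.** *Assume $(G)$, and let $f$ be $\kappa$-hpln on $U$. Let $u$ be a trajectory with $u([s,t])\subset U$, and let $\ell$ be the length of this arc. If $z\in U$ and $f(z)\le f(u(t))$, then*

$$\|u(t)-z\|^2+2\int_s^t\big(f(u(\sigma))-f(z)\big)\,d\sigma\le e^{\kappa\ell}\|u(s)-z\|^2 .$$

**Proof.** Taking $v=-\dot u$ in (2) gives, almost everywhere,

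$$\frac d{d\sigma}\|u-z\|^2+2(f(u)-f(z))\le\kappa\|\dot u\|\,\|u-z\|^2.$$

Multiply by $\exp(\kappa\int_\sigma^t\|\dot u\|)\ge1$ and integrate, using $f(u(\sigma))\ge f(z)$. □

We will also use an extension theorem of D. Azagra, E. Le Gruyer and C. Mudarra.

**Proposition 1.5 (from [1, Theorem 2.4]).** *Let $L>0$, and let $(w_i,E_i,\xi_i)$ be a nonempty family in $H\times\mathbb R\times H$ such that*

$$E_j-E_i-\langle\xi_i,w_j-w_i\rangle\ge\frac1{2L}\|\xi_j-\xi_i\|^2\quad\text{for all }i,j.$$

*Let $g$ be the greatest lsc convex minorant of*

$$w\mapsto\inf_i\Big\{E_i+\langle\xi_i,w-w_i\rangle+\frac L2\|w-w_i\|^2\Big\}.$$

*Then $g$ is $C^{1,1}$ on $H$, with $g(w_i)=E_i$ and $\nabla g(w_i)=\xi_i$ for all $i$.*

## 2. Convergence of global trajectories

### 2.1. Convergence under an error bound

For a modulus $\theta$ satisfying (3), put

$$\Phi(s):=8\,\theta(s)+4\kappa^2\int_0^s\frac{\theta(\sigma)^3}{\sigma}\,d\sigma .$$

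**Lemma 2.1.** *Assume $(G)$. Let $f$ be $\kappa$-hpln on $U$ with $\min_Uf=0$, and suppose that $(EB_\theta)$ holds on $U$ with $\theta$ satisfying (3). If $u$ is a trajectory with $u([T_1,T_2])\subset U$ and $f(u(T_1))\le s_1$, then*

$$\|u(T_2)-u(T_1)\|\le\Phi(f(u(T_1))).$$

**Proof.** Write $E=f\circ u$. By (5), $u$ is constant on any subinterval where $E$ vanishes. By continuity we may thus assume $E(T_2)>0$.

Choose $T_1=t_0<\dots<t_{N+1}=T_2$ so that the first $N$ arcs have length $1/\kappa$ and the last has length at most $1/\kappa$. Put $\delta_n=\theta(E(t_n))$. Apply Lemma 1.4 on $[t_n,t_{n+1}]$ with points $z\in S$ whose distance to $u(t_n)$ tends to $d(u(t_n),S)\le\delta_n$. This yields

$$\|u(t_{n+1})-u(t_n)\|\le(1+\sqrt e)\,\delta_n,\qquad\int_{t_n}^{t_{n+1}}E\le\frac e2\delta_n^2. \tag{6}$$

For $n<N$, the Cauchy–Schwarz inequality and (5) give

$$\frac1{\kappa^2}\le\int_{t_n}^{t_{n+1}}E\ \int_{t_n}^{t_{n+1}}\frac{\|\dot u\|^2}E\le\frac e2\,\delta_n^2\,\log\frac{E(t_n)}{E(t_{n+1})}.$$

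Since $\theta$ is nondecreasing and $x^3\ge3x-2$ for $x\ge0$, we deduce

$$\frac{e\kappa^2}2\int_{E(t_{n+1})}^{E(t_n)}\frac{\theta(\sigma)^3}\sigma\,d\sigma\ge\frac{\delta_{n+1}^3}{\delta_n^2}\ge3\delta_{n+1}-2\delta_n .$$

Summation over $n<N$ gives

$$\sum_{n=0}^N\delta_n\le3\delta_0+\frac{e\kappa^2}2\int_0^{E(T_1)}\frac{\theta(\sigma)^3}\sigma\,d\sigma.$$

The first inequality of (6) completes the proof. □

**Theorem 2.2 (Convergence).** *Assume $(G)$. Let $u$ be a trajectory, and let $\theta$ be a modulus satisfying (3). Suppose that one of the following holds.*

(a) *The function $f$ is $\kappa$-hpln on $H$, has minimum $0$ and satisfies $(EB_\theta)$ on $H$, and $u$ is bounded.*

(b) *There is $\bar u\in\omega(u)$, with $f(\bar u)=0$, such that $f$ is $\kappa$-hpln and satisfies $(EB_\theta)$ on a neighborhood $U$ of $\bar u$.*

*Then $u(t)$ converges strongly to some $u_\infty$, and $\|u(t)-u_\infty\|\le\Phi(f(u(t)))$ for all large $t$.*

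**Proof.** (a) By (5) there are $t_n\to\infty$ and $v_n\in\partial f(u(t_n))$ with $v_n\to0$. Inequality (2), with $y$ a minimizer, gives $f(u(t_n))\to0$. Hence $f(u(t))\downarrow0$, and Lemma 2.1 provides both the Cauchy property and the estimate.

(b) We have $f(u(t))\downarrow0$ and $0\in\partial f(\bar u)$. In particular $\min_Uf=0$ by (2). Let $\rho>0$ satisfy $B[\bar u,2\rho]\subset U$. Choose $T_1$ such that

$$\|u(T_1)-\bar u\|<\rho,\qquad f(u(T_1))\le s_1,\qquad\Phi(f(u(T_1)))<\rho.$$

By Lemma 2.1, there is no first time after $T_1$ at which $\|u-\bar u\|=2\rho$. So $u$ stays in $U$, and we conclude as in (a). □

**Remark 2.3.** The theorem fails for every $Q_0>0$, even with $\theta(s)=C\sqrt s$. This is seen from a variant of the spiral of [15]. In polar coordinates $(1+\rho,\phi)$ near the unit circle, let

$$f=\delta\rho^2(2+\sin\beta),\qquad\beta=\phi+10\log|\rho|.$$

The gradient is $O(\delta)$-Lipschitz and vanishes only on the circle. Along a trajectory with small $\rho>0$,

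$$\dot\beta=-10\delta(4+2\sin\beta+10\cos\beta)+O(\delta\rho^2),$$

so the condition $\beta\in[-\pi,0]$ is preserved. Since $\rho\to0$, it forces $\phi\to+\infty$.

### 2.2. The finite dimensional case

The next proposition explains why our examples are infinite dimensional. Its proof adapts the cone and net arguments for self-contracted curves [13, 7]. Planar curves with an exterior disc condition were studied in [12].

**Proposition 2.4.** *Assume $(G)$ and $\dim H=n<\infty$. If $f$ is $\kappa$-hpln on a neighborhood $U$ of some $\bar u\in\omega(u)$, then $u$ has finite length.*

**Proof.** We may assume that $u$ meets no critical point, since otherwise it is eventually constant. Consider an arc $u([T_1,T_2])\subset U$ with $T_1>0$. Its speed lies between two positive constants, by [14, Lemmas 1.8 and 2.1(b)]. Let $\tilde u$ be its parametrization by arc length, and put

$$\Gamma(h)=\sup_{0<t-s\le h}\frac{t-s}{\|\tilde u(t)-\tilde u(s)\|}.$$

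By (2), (5) and the bounds on the speed, $\Gamma$ is bounded. By Lemma 1.4, a subarc of length at most $1/\kappa$ has diameter at most four times its chord. Hence $\Gamma(2h)\le8\Gamma(h)$ when $2h\le1/\kappa$.

Put $\beta=(2n+2)^{-1/2}$, fix a $\beta/2$-net $p_1,\dots,p_N$ of the unit sphere, and let $\Gamma_0=8N/\beta$. We claim that

$$\kappa h\,\Gamma(h)\le\beta^2\ \Longrightarrow\ \Gamma(h)\le\Gamma_0. \tag{7}$$

Fix a subarc of length at most $h$. For parameters $t<t_1<t_2$ in it, put $a_i=\tilde u(t_i)-\tilde u(t)$. Lemma 1.4 gives $\|a_2-a_1\|^2\le e^{\kappa(t_1-t)}\|a_2\|^2$, so that

$$\langle a_1,a_2\rangle\ge-\kappa(t_1-t)\|a_2\|^2\ge-\beta^2\|a_1\|\|a_2\|.$$

By Carathéodory's theorem, every convex combination of forward unit secants at $t$ has squared norm at least $\frac1{n+1}-\beta^2=\beta^2$. By separation, some $p_i$ has inner product at least $\beta/2$ with all these secants.

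For fixed $i$, the parameters $t$ with this property form a closed set. On it, $\langle p_i,\tilde u\rangle$ is injective and has derivative at least $\beta/2$ almost everywhere. The measure of this set is therefore at most $2/\beta$ times the diameter of the subarc. Summing over $i$ proves (7).

Let $h_0=\beta^2/(8\kappa\Gamma_0)$. The premise of (7) holds for $h=2^{-j}h_0$ with $j$ large. Alternating (7) with the doubling inequality gives $\Gamma(h_0)\le\Gamma_0$.

Finally choose $T_1>0$ such that $\rho=\|u(T_1)-\bar u\|$ satisfies $B[\bar u,2\rho]\subset U$ and $3\rho<h_0/\Gamma_0$. By Lemma 1.4, $u$ stays within $\sqrt e\,\rho$ of $\bar u$ as long as the length travelled after $T_1$ is at most $h_0$. That length cannot reach $h_0$, since the corresponding chord would be at most $3\rho$. □

## 3. Construction of trajectories

### 3.1. A quadratic change of variables

Let $X\ne\{0\}$ be a separable Hilbert space, for instance $X=\mathbb R$. Put $H=X\times\ell^2$, and let $(e_k)_{k\ge0}$ be the canonical basis of $\ell^2$. Fix a countable dense subset $D\ni0$ of the unit ball of $X$, and a sequence $(d_k)_{k\ge0}$ in $D$ taking each value of $D$ infinitely often. Define

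$$Q(x,y)=\Big(0,\ \sum_{k\ge0}y_{2k}\big(y_{2k}+\langle d_k,x\rangle\big)e_{2k+1}\Big),\qquad F_\varepsilon=I+\varepsilon Q\quad(\varepsilon>0). \tag{8}$$

**Lemma 3.1.** *The map $F_\varepsilon$ is a bijection with inverse $I-\varepsilon Q$, and it fixes $X\times\{0\}$ pointwise. One has $DF_\varepsilon(z)^{-1}=I-\varepsilon DQ(z)$ and*

$$F_\varepsilon(z')-F_\varepsilon(z)=DF_\varepsilon(z)\,F_\varepsilon(z'-z). \tag{9}$$

*For every proper lsc convex $g$, the function $g\circ F_\varepsilon$ is $4\varepsilon$-hpln on $H$.*

**Proof.** The quadratic map $Q$ does not depend on the odd coordinates, and its values have only odd coordinates. Hence

$$Q(z\pm\varepsilon Q(z))=Q(z),\qquad DQ(z)^2=0,\qquad DQ(z)Q(z')=0.$$

The stated identities follow. The last assertion follows from (4), (9) and $\|Q(z)\|\le2\|z\|^2$. □

In the rest of this section, $F=F_1$.

### 3.2. A family of curves

The $\ell^2$ component of our curves will slide through an orthonormal sequence, in the spirit of the examples of Baillon [2] and H. Hundal [10]. The terms $y_{2k}^2$ in (8) will allow it to do so without losing norm. The terms $y_{2k}\langle d_k,x\rangle$ will convert the area it sweeps into motion in $X$, as in R. W. Brockett's nonholonomic integrator [5].

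Let $b(t)=\exp(-1/(t(3-t)))$ on $]0,3[$, and $b=0$ elsewhere. This function is smooth, and $\log b$ is strictly concave on $]0,3[$. For $t\ge0$ and $k\ge0$ put

$$\gamma_k(t)=b(k-t)\Big(\sum_jb(j-t)^2\Big)^{-1/2}.$$

Then $\gamma=(\gamma_k)$ is a smooth curve on the unit sphere of $\ell^2$. The support of $\gamma(t)$ is $I(t)=\{k:t<k<t+3\}$, which has two or three elements. Since $\gamma_{k+1}(t+1)=\gamma_k(t)$, each derivative of $\gamma$ is bounded.

**Lemma 3.2.**

(a) *For $j<k$, the function $W_{jk}=\gamma_j\gamma_k'-\gamma_k\gamma_j'$ is positive at $t$ if $j,k\in I(t)$, and zero otherwise. Moreover $\inf\|\gamma'\|>0$.*

(b) *If $s>t$, then $\langle\gamma'(t),\gamma(s)\rangle\ge0$. The inequality is strict when $I(t)\cap I(s)\ne\emptyset$.*

(c) *The $2$-periodic function $p=\sum_k\gamma_{2k}^2\gamma_{2k+1}'$ has mean value $\bar p>0$.*

**Proof.** (a) For $j<k$ in $I(t)$,

$$W_{jk}(t)=\gamma_j(t)\gamma_k(t)\big[(\log b)'(j-t)-(\log b)'(k-t)\big]>0.$$

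If $j\notin I(t)$, then $\gamma_j(t)=\gamma_j'(t)=0$, and likewise for $k$. By Lagrange's identity $\|\gamma'\|^2=\sum_{j<k}W_{jk}^2$, which is positive and periodic.

(b) Since $\|\gamma\|=1$, the Binet–Cauchy identity gives

$$\langle\gamma'(t),\gamma(s)\rangle=\sum_{j<k}W_{jk}(t)\big[\gamma_j(t)\gamma_k(s)-\gamma_k(t)\gamma_j(s)\big].$$

Let $j<k$ belong to $I(t)$. If $k\notin I(s)$, then $j\notin I(s)$ and the bracket vanishes. If $k\in I(s)$, the bracket is positive: this is clear when $j\notin I(s)$, and follows from the strict concavity of $\log b$ otherwise. If the two supports meet, then $k=\max I(t)$ belongs to $I(s)$, so some term is positive.

(c) On $[0,2]$ one has $p=\gamma_2^2\gamma_3'$, and $\gamma_2\gamma_3$ vanishes at both endpoints. Integration by parts gives $\bar p=\frac13\int_0^2\gamma_2W_{23}>0$. □

Let $\eta\in]0,1]$ be a small number. It depends only on $b$ and will be decreased finitely many times. A *profile* is a $C^1$ function $r:[0,+\infty[\to]0,\eta]$ such that

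$$a:=-r'/r\ \text{ is 1-Lipschitz},\qquad-\bar p\,r/2\le a\le\eta .$$

Put $m=a+\bar pr$. For small $\eta$,

$$\max\{|a|,\bar pr/2\}\le m\le(1+\bar p)\eta\le1,\qquad|m'|\le2\ \text{ a.e.} \tag{10}$$

Consider a profile $r$, a sequence $(h_k)_{k\ge0}$ in $D$, and a point $x(0)\in X$. Choose $n_0<n_1<\cdots$ with $d_{n_k}=h_k$. Our curve lies in the closed span of $X$ and the vectors $e_{2n_k},e_{2n_k+1}$. We number the corresponding coordinates $2k$ and $2k+1$. On this subspace, $Q$ is given by (8) with $h_k$ in place of $d_k$.

Let $P(t)=\int_0^t(p-\bar p)$, a periodic function. Define $\zeta=(x,y)$ by

$$R=r+r^2P,\qquad y=R\gamma,\qquad x'=\sum_ky_{2k}\,y_{2k+1}'\,h_k. \tag{11}$$

In view of (4) and (9), the quantity to control is

$$\alpha(t,z)=\frac{\langle\zeta'(t),F(z-\zeta(t))\rangle}{\|\zeta'(t)\|^2}.$$

**Lemma 3.3.** *There are $c,C>0$, depending only on $b$, such that the following hold for all sufficiently small $\eta$.*

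(a) *$r/2\le R\le2r$, $\ cr\le\|\zeta'\|\le Cr$, and $\|\zeta''\|\le Cr$ a.e.*

(b) *$|\alpha(t,\zeta(s))-(s-t)|\le C(s-t)^2$ when $|s-t|\le4$.*

(c) *$\alpha(t,z)\ge c\,m(t)$ when $z\in X\times\{0\}$, and when $z=\zeta(s)$ with $|s-t|\ge4$.*

(d) *$\alpha(t,\zeta(s))\ge\min\{(s-t)/2,\ c\,m(t)\}$ when $s\ge t$.*

**Proof.** All constants in this proof depend only on $b$. By (10),

$$R'=-ar-2ar^2P+r^2(p-\bar p)=O(rm),\qquad R''=O(r). \tag{12}$$

Hence $y'$ and $y''$ are $O(r)$, while $x'$ and $x''$ are $O(r^2)$. Since $\|y'\|\ge R\|\gamma'\|$, (a) follows. For $|s-t|\le4$ the numbers $r(s)$ and $r(t)$ are comparable, so Taylor's formula gives (b).

∗ **The main identity.** Let $z=(\tilde x,\tilde y)$ lie in the subspace above, and evaluate $x,y$ and their derivatives at $t$. The definition of $x'$ makes $\langle x',\tilde x-x\rangle$ cancel against a term coming from $Q(z-\zeta)$. What remains is

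$$\|\zeta'\|^2\alpha(t,z)=M+\langle y',\tilde y\rangle+\sum_ky_{2k+1}'\,\tilde y_{2k}\big(\tilde y_{2k}-2y_{2k}+\langle h_k,\tilde x-x\rangle\big), \tag{13}$$

where $M=-\langle y',y\rangle+\sum_ky_{2k+1}'y_{2k}^2$. By (12),

$$\begin{aligned}M&=-RR'+R^3p+O(r^3m)\\&=ar^2-r^3(p-\bar p)+r^3p+O(r^3m)=r^2m\,(1+O(r)).\end{aligned}$$

Thus $M\ge r^2m/2$ for small $\eta$. In both cases of (c), the other terms of (13) vanish because of the supports. This proves (c).

∗ **Proof of (d).** By (b), there is $\delta\in]0,4[$ such that (d) holds for $s-t\le\delta$. By (c), it remains to treat $\delta\le s-t\le4$. Put

$$\Omega(t,s)=\sum_k\big(\gamma_k(t)+\gamma_{k+1}(t)+|\gamma_{k+1}'(t)|\big)\gamma_k(s).$$

For $z=\zeta(s)$, the last sum in (13) is $O(r^3\Omega)$. Also $R'(t)R(s)\langle\gamma(t),\gamma(s)\rangle=O(r^2m\,\Omega)$. Therefore, for some constants $c_1,C_1>0$,

$$\|\zeta'\|^2\alpha(t,\zeta(s))\ge r^2\Big[\frac m2-C_1m\,\Omega(t,s)+c_1\langle\gamma'(t),\gamma(s)\rangle\Big]. \tag{14}$$

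If $\Omega\le1/(4C_1)$, the bracket is at least $m/4$ by Lemma 3.2(b).

If $\Omega(t,s)>0$, some $k\in I(s)$ satisfies $k<t+3$. As $k>s>t$, it belongs to $I(t)$, and so $\langle\gamma'(t),\gamma(s)\rangle>0$. Both this inner product and $\Omega$ are continuous and invariant under $(t,s)\mapsto(t+1,s+1)$. By compactness, the inner product has a positive lower bound on

$$\{(t,s):\delta\le s-t\le4,\ \Omega(t,s)\ge1/(4C_1)\}.$$

Since $\Omega$ is bounded and $m=O(\eta)$, the bracket in (14) is at least $m/4$ on this set too, once $\eta$ is small. □

### 3.3. Convex interpolation

With $c,C$ from Lemma 3.3, fix $\Lambda=\max\{16,2/c\}$. To each profile we associate

$$\lambda=\frac\Lambda m,\qquad E(t)=\exp\Big(-\int_0^t\lambda\Big).$$

Then $|(1/\lambda)'|\le1/8$. We decrease $\eta$ for the last time, so that $\lambda\ge\max\{4,8Ce^{10}\}$ for every profile.

**Proposition 3.4.** *Let $\zeta$ be given by (11), suppose that $x$ is bounded, and put $w(t)=F(\zeta(t))$. Let $t_0\ge0$ and $\emptyset\ne S\subset X\times\{0\}$. There is a convex $C^{1,1}$ function $g\ge0$, vanishing on $S$, with the following properties.*

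(a) *After an increasing change of time, $\zeta|_{[t_0,+\infty[}$ is a trajectory of $g\circ F$ defined on all of $[0,+\infty[$.*

(b) *One has $g\ge\psi$ for every continuous convex function $\psi$ such that, for all $z\in H$ and $t\ge t_0$,*

$$\psi(z)\le d(z,S)^2\quad\text{and}\quad\psi(z)\le\tfrac12E(t)+\|z-w(t)\|^2 .$$

**Proof.** Put

$$\varphi=\sqrt E,\qquad v=\frac{E'}{\|\zeta'\|^2}\,\zeta',\qquad\xi=(I-DQ(\zeta))^*v.$$

Then $DF(\zeta)^*\xi=v$, and (9) gives

$$\langle\xi(t),F(z)-w(t)\rangle=-\lambda(t)E(t)\,\alpha(t,z). \tag{15}$$

We will apply Proposition 1.5 to the triples $(w(t),E(t),\xi(t))$ for $t\ge t_0$, and $(z,0,0)$ for $z\in S$.

∗ **The convexity gap.** We claim that

$$G(t,s):=E(s)-E(t)-\langle\xi(t),w(s)-w(t)\rangle\ge\tfrac12(\varphi(s)-\varphi(t))^2. \tag{16}$$

Since $|\lambda'|\le\lambda^2/8$, we have $\varphi''=(\lambda^2/4-\lambda'/2)\varphi\ge0$. Hence $E''\ge2\varphi'^2$. Put $B=E(s)-E(t)-E'(t)(s-t)$. Then

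$$B-(\varphi(s)-\varphi(t))^2=2\varphi(t)\big[\varphi(s)-\varphi(t)-\varphi'(t)(s-t)\big]\ge0.$$

Moreover, by (15),

$$G=B+\lambda(t)E(t)\big[\alpha(t,\zeta(s))-(s-t)\big].$$

We distinguish three cases.

*Case $s\le t-4$.* Lemma 3.3(c) gives $G\ge B$.

*Case $s\ge t+4/\lambda(t)$.* Lemma 3.3(d) gives $\lambda(t)\alpha(t,\zeta(s))\ge2$. By (15), $G\ge E(s)+E(t)$.

*Case $t-4\le s\le t+4/\lambda(t)$.* Every $\sigma$ between $s$ and $t$ satisfies $|\varphi'(\sigma)|\ge e^{-5}|\varphi'(t)|$. For $\sigma\le t$, this holds because $\varphi$ is convex and decreasing. For $\sigma\ge t$, the bound on $(1/\lambda)'$ gives $\frac23\lambda(t)\le\lambda\le2\lambda(t)$ on $[t,\sigma]$, whence $\varphi(\sigma)\ge e^{-4}\varphi(t)$, and we use $|\varphi'|=\lambda\varphi/2$. It follows that

$$B\ge\tfrac14e^{-10}\lambda(t)^2E(t)(s-t)^2.$$

Lemma 3.3(b) and $\lambda\ge8Ce^{10}$ now give $G\ge B/2$. This proves (16).

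∗ **The variation of the gradients.** The function $\varphi/r^2$ is nonincreasing, since its logarithmic derivative is $2a-\lambda/2\le0$. As $\lambda\le2\Lambda/(\bar pr)$, the function $\lambda\varphi/r$ is bounded.

By Lemma 3.3(a) and the boundedness of $\zeta$, we have $\|\xi\|=O(\lambda E/r)$ and $\|\xi'\|=O(\lambda^2E/r)$. Hence there is $L_0\ge2$ with $\|\xi\|\le L_0\varphi$ and $\|\xi'\|\le L_0|\varphi'|$. In particular,

$$\|\xi(s)-\xi(t)\|\le L_0|\varphi(s)-\varphi(t)| .$$

∗ **The extension.** Take $L=2L_0^2$. By (16), the hypothesis of Proposition 1.5 holds for any two points of the curve. For $z\in S$, (15) and Lemma 3.3(c) give

$$0-E(t)-\langle\xi(t),z-w(t)\rangle\ge E(t)\ge\frac1{2L}\|\xi(t)\|^2.$$

The last inequality is also the required condition for the pair in reverse order. Pairs of points of $S$ are trivial.

Let $g$ be the resulting function. By Young's inequality,

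$$E(t)+\langle\xi(t),z-w(t)\rangle+\frac L2\|z-w(t)\|^2\ge\frac12E(t)+\|z-w(t)\|^2.$$

This proves (b), and the choice $\psi=0$ gives $g\ge0$.

∗ **The change of time.** We have $\nabla(g\circ F)(\zeta(t))=v(t)$ for $t\ge t_0$. Put $T(t)=\int_{t_0}^t\|\zeta'\|^2/(\lambda E)$. Since $E=O(r^4)$ and $\lambda=O(1/r)$, the integrand has a positive lower bound. So $u=\zeta\circ T^{-1}$ is defined on $[0,+\infty[$, and it satisfies $\dot u=-\nabla(g\circ F)(u)$. □

## 4. Nonconvergent trajectories

We consider moduli such that

$$(NH)\qquad\lim_{s\downarrow0}\theta(s)/s^\nu=+\infty\quad\text{for every }\nu>0.$$

When (3) fails, $(NH)$ only excludes oscillating moduli. Indeed, if such a quotient has a limit, that limit must be infinite, since a finite limit would imply (3).

The total motion available to $x$ is comparable to $\int r^2$. The next lemma makes it infinite while respecting the error bound.

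**Lemma 4.1.** *Let $\theta$ be a modulus satisfying $(NH)$ but not (3). There is a profile $r$ such that $r(t)\to0$, $\int_0^\infty r^2=+\infty$, and $r(t)\le\theta(E(t))$ for all large $t$.*

**Proof.** For $j\ge0$ let $\rho_j=\eta e^{-\eta j}$. Let $\tau_j$ be the largest $\tau\ge0$ with $\theta(e^{-\tau})\ge\rho_j$, or $0$ if there is none. The sequence $(\tau_j)$ is nondecreasing, and $(NH)$ gives $\tau_j/j\to\infty$. Since $\theta(e^{-\tau})<\rho_{j-1}$ on $]\tau_{j-1},\tau_j]$, the failure of (3) gives

$$\sum_{j\ge1}\rho_j^3(\tau_j-\tau_{j-1})=+\infty. \tag{17}$$

Put $C_2=18\Lambda/\bar p$, $N_1=0$, and

$$N_{j+1}=\Big\lfloor\frac{\rho_j(\tau_j-\tau_{j-1})}{2eC_2}\Big\rfloor\qquad(j\ge1).$$

Form a binary sequence $(\chi_n)_{n\ge0}$ from consecutive blocks, the $j$-th block consisting of $N_j$ zeros followed by a one. Let $a$ be the piecewise affine function with $a(n)=\eta\chi_n$, and set

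$$r(t)=\eta\exp\Big(-2\eta-\int_0^ta\Big).$$

This is a profile. If $n$ lies in block $j$ and $t\in[n,n+1]$, then $\eta(j-\frac32)\le\int_0^ta\le\eta j$, so $\rho_j/9\le r(t)\le\rho_j$. In particular $r\to0$. By (17) and $\sum\rho_j^2<\infty$,

$$\int_0^\infty r^2\ge\frac1{81}\sum_jN_j\rho_j^2=+\infty.$$

On a unit interval whose endpoints both carry a one, $\lambda\le\Lambda/\eta$. A zero in block $i$ is an endpoint of two unit intervals, and on both of them $\lambda\le9\Lambda/(\bar p\rho_i)$. Thus, for $t$ as above and $j$ large,

$$\int_0^t\lambda\le\frac{\Lambda j}\eta+C_2\sum_{i\le j+1}\frac{N_i}{\rho_i}\le\frac{\Lambda j}\eta+\frac{\tau_j}2\le\tau_j .$$

Hence $\theta(E(t))\ge\theta(e^{-\tau_j})\ge\rho_j\ge r(t)$. □

We can now prove the main result. The space $H$ and the map $F_\varepsilon$ are those of (8); they depend neither on $\theta$ nor on $K$.

**Theorem 4.2 (Prescribed limit sets).** *Let $\varepsilon>0$, and let $K\subset X$ be nonempty, compact and connected. Let $\theta$ be a concave modulus satisfying $(NH)$ and*

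$$\int_0^1\frac{\theta(s)^3}s\,ds=+\infty .$$

*There is a convex $C^{1,1}$ function $g$ on $H$ such that $f=g\circ F_\varepsilon$ has the following properties.*

(a) *$f$ is $4\varepsilon$-hpln on $H$ and has bounded sublevel sets. Its minimum is $0$, and its minimizers form a compact convex set.*

(b) *$f$ satisfies $(EB_\theta)$ on $H$, as well as $(GPS)$.*

(c) *Some trajectory $u$ of $f$ is relatively compact and satisfies $\omega(u)=K\times\{0\}$.*

*The same conclusions can be obtained with an lsc convex function $g$ with compact domain, in place of a $C^{1,1}$ one.*

**Proof.** It suffices to treat $\varepsilon=1$. Indeed, $F_1(\varepsilon z)=\varepsilon F_\varepsilon(z)$. If $f_1$ and $u_1$ correspond to the data $(1,\varepsilon K,\varepsilon\theta)$, then $f(z)=f_1(\varepsilon z)$ and $u(t)=\varepsilon^{-1}u_1(\varepsilon^2t)$ correspond to $(\varepsilon,K,\theta)$.

Let $A=1+\max_K\|\cdot\|$, and let $J$ be a Lipschitz constant of $F$ and $F^{-1}$ on $B[0,A+2]$. Take the profile given by Lemma 4.1 for the modulus $\theta/(8J^2)$.

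∗ **Steering the first component.** For $k\ge1$, the products $y_{2k}y_{2k+1}$ and $y_{2k}y_{2k+1}'$ vanish outside $]2k-2,2k[$. By (11) and an integration by parts,

$$x(2k)-x(2k-2)=\mu_kh_k,\qquad\mu_k=\frac12\int_{2k-2}^{2k}R^2\,W_{2k,2k+1}.$$

The numbers $\mu_k$ do not depend on $(h_k)$. By Lemma 3.2(a) and periodicity, they are comparable to $\int_{2k-2}^{2k}r^2$. Hence $\mu_k>0$, $\mu_k\to0$, and $\sigma_n:=\sum_{k=1}^n\mu_k\to\infty$.

There is a 1-Lipschitz path $\pi:[0,+\infty[\to X$ with $d(\pi(\sigma),K)\to0$ and with cluster set $K$. Indeed, since $K$ is compact and connected, for each $j$ there is a finite $1/j$-dense chain in $K$, with steps at most $1/j$, which starts and ends at a fixed point of $K$. Follow the corresponding polygons one after another, spending at least unit time on each.

Put $h_0=0$. By the density of $D$, choose $h_k\in D$ such that

$$q_k:=\mu_kh_k-\big(\pi(\sigma_k)-\pi(\sigma_{k-1})\big)\quad\text{satisfies}\quad\|q_k\|\le2^{-k}.$$

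Let $x(0)=\pi(0)-\sum_{k\ge1}q_k$. Then $x(2n)-\pi(\sigma_n)\to0$. Since $\mu_k\to0$ and $x'\to0$, we get $d(x(t),K)\to0$, and the cluster set of $x$ is $K$. As $y\to0$, the curve $\zeta$ is relatively compact with cluster set $K\times\{0\}$.

Choose $t_0$ so that $\|x(t)\|\le A$ and $r(t)\le\theta(E(t))/(8J^2)$ for $t\ge t_0$. The set

$$S=\overline{\operatorname{co}}\ x([t_0,+\infty[)\times\{0\}$$

is compact and convex. Proposition 3.4 provides $g$, and (c) holds.

∗ **The error bound.** For $t\ge t_0$, the concavity of $\theta$ gives

$$d(w(t),S)\le\|F(\zeta(t))-F(x(t),0)\|\le2Jr(t)\le\frac1{2J}\,\theta(E(t)/2).$$

Put $\vartheta(s)=\theta(s)/(2J)+\sqrt s$. This is an increasing concave bijection of $[0,+\infty[$, so $\psi=\vartheta^{-1}(d(\cdot,S))$ is convex and continuous. Clearly $\psi\le d(\cdot,S)^2$. Moreover,

$$d(z,S)\le d(w(t),S)+\|z-w(t)\|\le\vartheta\big(\tfrac12E(t)+\|z-w(t)\|^2\big).$$

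Proposition 3.4(b) yields $g\ge\psi$, that is,

$$d(F(z),S)\le\vartheta(f(z))\quad\text{for all }z\in H.$$

Thus $\operatorname{argmin}f=S$ and the sublevel sets of $f$ are bounded. With Lemma 3.1, this proves (a).

When $f(z)$ is small, $F(z)\in B[0,A+1]$. Using $(NH)$ in the last step, we then obtain

$$d(z,S)\le J\,d(F(z),S)\le\tfrac12\theta(f(z))+J\sqrt{f(z)}\le\theta(f(z)).$$

∗ **The Palais–Smale condition.** Suppose that $f(z_n)$ is bounded and $d(0,\partial f(z_n))\to0$. Then $(z_n)$ is bounded, so (2) gives $f(z_n)\to0$. Hence $d(z_n,S)\to0$, and the compactness of $S$ gives a convergent subsequence.

∗ **Compact domain.** Add to $g$ the indicator function of the compact set $\overline{\operatorname{co}}\,(S\cup w([t_0,+\infty[))$. The minimizers are unchanged, the error bound persists, and $\xi(t)$ is still a subgradient at $w(t)$. So (a), (b) and (c) remain true. □

**Corollary 4.3.** *Let $H$ be any infinite dimensional Hilbert space, let $\kappa>0$, and let $\theta$ be a concave modulus satisfying $(NH)$. Consider all functions that are $\kappa$-hpln on $H$, have minimum $0$, and satisfy $(EB_\theta)$ on $H$. The following are equivalent.*

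(a) *Condition (3) holds.*

(b) *Every bounded trajectory of every such function converges strongly.*

(c) *Every relatively compact trajectory of every such function converges weakly.*

*If $\theta(s)=|\log s|^{-\nu}$ near $0$, with $\nu>0$, they hold if and only if $\nu>1/3$.*

**Proof.** Theorem 2.2 gives (a)⇒(b), and (b)⇒(c) is clear.

Suppose that (3) fails, and write $H=(\mathbb R\times\ell^2)\oplus H'$. Apply Theorem 4.2 on the first summand, with $\varepsilon=\kappa/4$, $K=[0,1]$ and the modulus $\theta/2$. Add $\|z'\|^2$ for $z'\in H'$. The sum satisfies (2), and it satisfies $(EB_\theta)$ because $\theta(s)/2+\sqrt s\le\theta(s)$ near $0$. It has a relatively compact trajectory whose limit set is a segment, so (c) fails. □

**Remark 4.4.** For $\theta(s)=|\log s|^{-\nu}$ with $0<\nu\le1/2$, one can use the explicit profile $r(t)=(t+t_1)^{-\nu/(1-\nu)}$, with $t_1$ large. It satisfies $r=O(|\log E|^{-\nu})$ and $\int r=\infty$, while $\int r^2=\infty$ exactly when $\nu\le1/3$.

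For $1/3<\nu\le1/2$, Proposition 3.4 and the error bound step above thus give a function satisfying $(EB_{C\theta})$, for some $C$, with a bounded trajectory of infinite length. So Theorem 2.2 cannot be deduced from a finite length criterion.

Theorem 4.2 shows that strictness cannot be omitted from [14, Proposition 4.7]. The same construction shows that relative compactness cannot be omitted either.

**Proposition 4.5.** *For each $\varepsilon>0$ there is a convex $C^{1,1}$ function $g$ on $X\times\ell^2$ such that $0$ is the only minimizer of $g\circ F_\varepsilon$, and some bounded trajectory $u$ satisfies $\omega(u)=\{0\}$ without converging strongly.*

**Proof.** By scaling, take $\varepsilon=1$. Define $r$ by

$$\frac1{r(t)}=\frac1\eta+\beta(1+t)\big(1-\cos\log(1+t)\big).$$

Here $a=r\cdot(1/r)'$, with $|(1/r)'|\le3\beta$ and $|(1/r)''|\le2\beta$. So $r$ is a profile for small $\beta>0$. It satisfies $\liminf r=0$ and $\limsup r=\eta$.

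Apply Proposition 3.4 with $h_k=0$, $x\equiv0$, $t_0=0$ and $S=\{0\}$. The curve $\zeta$ is bounded and converges weakly to $0$, and $\liminf\|\zeta\|=0<\limsup\|\zeta\|$.

It remains to see that $g>0$ away from $0$. Each coordinate $w_k$ of $w$ in the canonical basis has compact support in $t$. Choose $c_k\in]0,1]$ with $c_kw_k(t)^2\le2^{-k-2}E(t)$ for all $t$, and put

$$\psi(x,y)=\frac12\Big(\|x\|^2+\sum_kc_ky_k^2\Big).$$

Then $\psi(z)\le\|z\|^2$, and

$$\psi(z)\le2\psi(w(t))+2\psi(z-w(t))\le\tfrac12E(t)+\|z-w(t)\|^2.$$

Proposition 3.4(b) gives $g\ge\psi$, which completes the proof. □

## References

[1] D. Azagra, E. Le Gruyer, C. Mudarra: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018); arXiv:1706.02235.

[2] J.-B. Baillon: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal. 28 (1978) 369–376.

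[3] J. Bolte, A. Daniilidis, O. Ley, L. Mazet: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Amer. Math. Soc. 362 (2010) 3319–3363.

[4] J. Bolte, E. Pauwels: Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022) 553–603.

[5] R. W. Brockett: Control theory and singular Riemannian geometry, in: New Directions in Applied Mathematics, Springer, New York (1982) 11–27.

[6] R. E. Bruck: Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, J. Funct. Anal. 18 (1975) 15–26.

[7] A. Daniilidis, R. Deville, E. Durand-Cartagena: Metric and geometric relaxations of self-contracted curves, arXiv:1802.09637.

[8] M. Degiovanni, A. Marino, M. Tosques: Evolution equations with lack of convexity, Nonlinear Anal. 9 (1985) 1401–1443.

[9] S. Guillaume: Subdifferential evolution inclusion in nonconvex analysis, Positivity 4 (2000) 357–395.

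[10] H. S. Hundal: An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004) 35–61.

[11] A. S. Lewis, T. Tian: Identifiability, the KL property in metric spaces, and subgradient curves, arXiv:2205.02868.

[12] M. Longinetti, P. Manselli, A. Venturi: Plane $R$-curves and their steepest descent properties I, Appl. Anal. 98 (2019).

[13] P. Manselli, C. Pucci: Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991) 211–227.

[14] S. Marcellin, L. Thibault: Evolution problems associated with primal lower nice functions, J. Convex Anal. 13 (2006) 385–421.

[15] J. Palis, W. de Melo: Geometric Theory of Dynamical Systems, Springer, New York (1982).

[16] R. A. Poliquin: Integration of subdifferentials of nonconvex functions, Nonlinear Anal. 17 (1991) 385–398.
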